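# Positive Definiteness of Sinkhorn Kernels on Distributions: an Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bachoc, Béthune, González-Sanz and Loubes proved that a completely monotone function of the squared $L^2$ distance between Sinkhorn potentials is a positive definite kernel on sub-Gaussian distributions. Their proof rests on Schoenberg's theorem, hence on Bernstein's integral representation, and on pointwise estimates of the potentials. This note gives a one-page proof that uses none of these results. Positivity follows from Taylor's formula, applied to one function of one variable. Square integrability of the potentials follows from the inequality $\log s\le\sqrt s$ and requires only fourth moments. Short proofs of strict positive definiteness, universality and continuity of the Gaussian process are added.

## 1 Introduction

**Context: kernels from regularized optimal transport.** A Gaussian process (GP) indexed by distributions needs a positive definite covariance function. In [1], each distribution $\mathrm P$ is represented by its entropic transport potential $g^{\mathrm P}$ relative to a reference measure $\mathcal U$. The main theorem of that paper, [1, Theorem 3.1], states that $F(\|g^{\mathrm P}-g^{\mathrm Q}\|_{L^2(\mathcal U)})$ is positive definite when $F(\sqrt{\cdot})$ is completely monotone.

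Two facts are involved. The first is that the norm is finite, which [1] takes from the sub-Gaussian estimates of [12]. The second is that $F(\|x-y\|)$ is positive definite on a Hilbert space. For this, [1] refers to [2], which relies on Schoenberg's theorem [16] in the form given in [20, Theorem 7.14].

**Context: proofs of Schoenberg's theorem.** The standard proof shows that Gaussian kernels are positive definite and writes $F$ as a mixture of Gaussians, see for instance [3, Section 2]. The difficulty lies in producing the mixing measure. This is Bernstein's theorem [4], which can be obtained from Taylor's formula and Helly's selection theorem [6], or from the Krein–Milman theorem. The simplifications of Schoenberg's theorem in [15], [9] and [10] concern the converse implication.

The closest relative of the argument below is the observation of Pólya and Szegő that power series with nonnegative coefficients preserve positive semidefiniteness when applied entrywise. It comes from Schur's product theorem [18] and is used on spheres in [17], see also [3]. Three other devices are borrowed. Approximating flat space by a large sphere is folklore. Differentiating an entrywise function along a segment of matrices is used in [8]. The decay of the off-diagonal entries of high entrywise powers is familiar from the study of strict positive definiteness on spheres, see for instance [13]. I have not seen them combined as they are here.

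**Contributions.** **1)** The theorem of [1] is proved from the definition of the potentials. The proof constructs no measure and uses no compactness, no infinite series and no Gaussian kernel. It needs only the signs of finitely many derivatives of the quadratic form. **2)** The pointwise lower bounds of [12] are replaced by one inequality integrated against the optimal plan. This extends the theorem to distributions with finite fourth moments. **3)** The strict positive definiteness, universality and sample continuity results of [1] are recovered under weaker assumptions. They play no part in the proof of the theorem.

**Outline.** Section 2 fixes the notation. Section 3 states the results on the kernel and Section 4 the result on the GP. The whole proof of the main theorem is Appendix A. The complements are proved in Appendix B.

## 2 Definitions and basic properties of Sinkhorn potentials

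### 2.1 General definitions and notations

Let $\Omega\subset\mathbb R^d$ be a Borel set and $\mathcal P(\Omega)$ the set of probability measures on it. Those with a finite fourth moment form $\mathcal P_4(\Omega)$. This set contains the set $\mathcal P_{SG}(\Omega)$ of sub-Gaussian measures considered in [1]. The positive and negative parts of a function $f$ are $f^+$ and $f^-$.

A symmetric kernel $K$ is *positive definite* if $\sum_{i,j}\alpha_i\alpha_jK(x_i,x_j)\ge0$ for all finite families of points $x_i$ and reals $\alpha_i$. It is *strictly* positive definite if, for distinct points, equality forces all $\alpha_i$ to vanish. A continuous kernel on a compact space is *universal* if the functions $K(x,\cdot)$ span a uniformly dense subspace of the continuous functions.

A function $\varphi:[0,\infty)\to\mathbb R$ is *completely monotone* if it is continuous, is smooth on $(0,\infty)$, and satisfies $(-1)^k\varphi^{(k)}\ge0$ there for all $k\ge0$.

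### 2.2 Regularized optimal transport

Fix $\epsilon>0$ and $c(x,y)=\frac12\|x-y\|^2$. For $\mathrm P,\mathcal U\in\mathcal P_4(\Omega)$, the *optimal entropic potentials* are the functions $f\in L^1(\mathrm P)$ and $g\in L^1(\mathcal U)$ for which
$$\rho(x,y)=e^{(f(x)+g(y)-c(x,y))/\epsilon}\tag{1}$$
satisfies the optimality conditions
$$\int\rho(x,y)\,d\mathcal U(y)=1\quad\mathrm P\text{-a.e.},\qquad\int\rho(x,y)\,d\mathrm P(x)=1\quad\mathcal U\text{-a.e.}\tag{2}$$
These conditions say that the *optimal entropic plan* $d\pi=\rho\,d\mathrm P\,d\mathcal U$ has marginals $\mathrm P$ and $\mathcal U$.

Such a pair exists and is a.e. unique, up to adding a constant to $f$ and subtracting it from $g$. These pairs are exactly the maximizers of the dual entropic transport problem, see [14, Section 1]. As in [1], these facts are presupposed by the definition of the kernel. We write $g^{\mathrm P}$ for the potential $g$ normalized by $\int g\,d\mathcal U=0$.

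## 3 The kernel based on regularized optimal transport

### 3.1 Positive definiteness

Restricting the next statement to sub-Gaussian measures gives [1, Theorem 3.1].

**Theorem 3.1.** *Let $\mathcal U\in\mathcal P_4(\Omega)$, and let $F:[0,\infty)\to\mathbb R$ satisfy either of the following conditions.*

1. *$F(\sqrt{\cdot})$ is completely monotone.*
2. *$F(t)=\int_0^\infty e^{-ut^2}d\nu(u)$ for a finite nonnegative Borel measure $\nu$ on $[0,\infty)$.*

*Then*
$$K(\mathrm P,\mathrm Q)=F\big(\|g^{\mathrm P}-g^{\mathrm Q}\|_{L^2(\mathcal U)}\big)$$
*is well defined and positive definite on $\mathcal P_4(\Omega)$.*

The proof consists of two lemmas.

**Lemma 3.2.** *If $\mathrm P,\mathcal U\in\mathcal P_4(\Omega)$, then $g^{\mathrm P}\in L^2(\mathcal U)$.*

The assumption on $\mathcal U$ in this lemma cannot be weakened: for $\mathrm P=\delta_x$, the potential is $c(x,\cdot)$ up to a constant.

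**Lemma 3.3** (Schoenberg [16]). *If $\varphi$ is completely monotone, then $\varphi(\|x-y\|^2)$ is positive definite on every real Hilbert space.*

To prove Lemma 3.3, we place the points on a large sphere and multiply their scalar products by $t\in[0,1]$. The quadratic form becomes a function $q(t)$. Its derivatives at $0$ are nonnegative multiples of squared norms. One derivative of high order is nonnegative on the whole interval, because its diagonal terms dominate. Hence $q(1)\ge0$.

### 3.2 Strict positive definiteness and universality

As in [1], consider the following assumption.

**(A)** On some nonempty open set $\mathcal D\subset\Omega$, Lebesgue measure is absolutely continuous with respect to $\mathcal U$.

**Proposition 3.4.** *In Theorem 3.1, suppose that (A) holds and that $F$ is not constant. Then $K$ is strictly positive definite on $\mathcal P_4(\Omega)$. If $\Omega$ is compact, then $K$ is universal on $\mathcal P(\Omega)$ with the weak topology.*

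This contains Corollary 3.4 and Proposition 3.6 of [1], the latter being stated for the square exponential function.

## 4 Gaussian processes with the Sinkhorn kernel

By Theorem 3.1, $K$ is the covariance function of a centered GP. Proposition 4.1 of [1] gives a continuous version on the distributions that have a continuous density vanishing within a fixed distance of $\partial\Omega$. This restriction is unnecessary.

**Proposition 4.1.** *In Theorem 3.1, suppose that $\Omega$ is compact and that $|F(t)-F(0)|\le At^a$ for all $t\geq0$, with $A>0$ and $0<a\le1$. Then there is a centered GP with covariance $K$ whose paths are almost surely continuous on $\mathcal P(\Omega)$ for the weak topology, or equivalently for the 1-Wasserstein distance.*

The proof uses the same entropy criterion as [1]. It covers the set of potentials instead of the set of distributions, which removes the cutoff functions and the iterated integrations by parts.

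## 5 Conclusion

The validity of the Sinkhorn kernel follows from the two marginal constraints and from one-variable calculus. The classical proof is short once Bernstein's theorem and the sub-Gaussian estimates are granted. The proof given here makes both unnecessary and covers a larger class of distributions.

## A Proofs for Section 3.1

**Proof of Lemma 3.2.** By (2) and Jensen's inequality, $\int\log\rho(x,y)\,d\mathcal U(y)\le0$ for $\mathrm P$-a.e. $x$. This is the standard upper bound (see [12] or [14])
$$f(x)\le\int c(x,y)\,d\mathcal U(y)-\int g\,d\mathcal U.$$
The symmetric bound holds for $g$. So $f^+$ and $g^+$ grow at most quadratically, and therefore $f^+\in L^2(\mathrm P)$ and $g^+\in L^2(\mathcal U)$.

For the negative part, (1), $c\ge0$ and $\log s\le\sqrt s$ give
$$-g(y)=f(x)-c(x,y)+\epsilon\log\frac1{\rho(x,y)}\le f^+(x)+\epsilon\,\rho(x,y)^{-1/2}.$$
Take norms in $L^2(\pi)$. Since $\int\rho^{-1}d\pi=1$, we obtain $\|g^-\|_{L^2(\mathcal U)}\le\|f^+\|_{L^2(\mathrm P)}+\epsilon$. ∎

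**Proof of Lemma 3.3.** Take points $x_1,\dots,x_n$ and reals $\alpha_1,\dots,\alpha_n$. After merging equal points and passing to their span, we may assume that the $x_i$ are distinct points of some $\mathbb R^m$. For $r>\max_i\|x_i\|$, set
$$u_i=\frac1r\Big(x_i,\sqrt{r^2-\|x_i\|^2}\Big)\in\mathbb R^{m+1},\qquad\gamma_{ij}=\langle u_i,u_j\rangle.$$
The $u_i$ are distinct unit vectors in an open hemisphere, so $\gamma_{ii}=1$ and $|\gamma_{ij}|<1$ for $i\ne j$.

Let $h(t)=\varphi(2r^2(1-t))$ for $t\le1$. On $(-\infty,1)$ every $h^{(k)}$ is nonnegative, so every $h^{(k)}$ is also nondecreasing. Define
$$q(t)=\sum_{i,j}\alpha_i\alpha_j\,h(t\gamma_{ij}),\qquad0\le t\le1.$$
For every $k\ge0$,
$$q^{(k)}(0)=h^{(k)}(0)\sum_{i,j}\alpha_i\alpha_j\gamma_{ij}^k=h^{(k)}(0)\,\Big\|\sum_i\alpha_iu_i^{\otimes k}\Big\|^2\ge0,\tag{3}$$
where $u^{\otimes k}$ is the vector of all ordered products of $k$ coordinates of $u$.

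Choose $N\ge1$ such that $\sum_{i\ne j}|\alpha_i\alpha_j||\gamma_{ij}|^N\le\sum_i\alpha_i^2$. For $0\le t<1$ we have $0\le h^{(N)}(t\gamma_{ij})\le h^{(N)}(t)$, and thus
$$q^{(N)}(t)=\sum_{i,j}\alpha_i\alpha_j\gamma_{ij}^Nh^{(N)}(t\gamma_{ij})\ge h^{(N)}(t)\Big(\sum_i\alpha_i^2-\sum_{i\ne j}|\alpha_i\alpha_j||\gamma_{ij}|^N\Big)\ge0.\tag{4}$$
By (3), (4) and Taylor's formula with Lagrange remainder, $q\ge0$ on $[0,1)$. By continuity,
$$0\le q(1)=\sum_{i,j}\alpha_i\alpha_j\,\varphi\big(\|ru_i-ru_j\|^2\big).$$
Finally let $r\to\infty$. Since $r-\sqrt{r^2-\|x_i\|^2}\to0$, we have $ru_i-ru_j\to(x_i-x_j,0)$. Hence $\sum_{i,j}\alpha_i\alpha_j\varphi(\|x_i-x_j\|^2)\ge0$. ∎

**Proof of Theorem 3.1.** Let $\varphi=F(\sqrt\cdot)$. Under condition 2, dominated convergence shows that $\varphi$ is continuous and that $(-1)^k\varphi^{(k)}(s)=\int u^ke^{-us}d\nu(u)\ge0$ for $s>0$. So condition 1 holds in both cases. By Lemma 3.2, the potentials of any $\mathrm P_1,\dots,\mathrm P_n\in\mathcal P_4(\Omega)$ are points of $L^2(\mathcal U)$. Apply Lemma 3.3 to these points. ∎

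## B Proofs and additional results for Sections 3.2 and 4

Below, $\mathcal C^s(B)$ is normed by the sum of the supremum norms of all partial derivatives of order at most $s$.

**Lemma B.1.** *(i) Under (A), the map $\mathrm P\mapsto g^{\mathrm P}\in L^2(\mathcal U)$ is injective on $\mathcal P_4(\Omega)$.*

*(ii) Let $\Omega$ be compact and $B\supset\Omega$ a closed cube. The potentials $g^{\mathrm P}$ have versions that form a bounded subset of $\mathcal C^s(B)$ for every integer $s$. Moreover, $\mathrm P\mapsto g^{\mathrm P}$ is continuous from the weak topology to $L^2(\mathcal U)$.*

The proof of (i) follows [1, Proposition 3.3]. The compactness argument in (ii) is the usual one, as in [12, Proposition 4].

**Proof.** With $w(x)=e^{(f(x)-\|x\|^2/2)/\epsilon}$, conditions (2) read
$$f(x)=-\epsilon\log\int e^{(g(y)-c(x,y))/\epsilon}d\mathcal U(y),\qquad g(y)=\frac{\|y\|^2}2-\epsilon\log\int e^{\langle x,y\rangle/\epsilon}w(x)\,d\mathrm P(x).\tag{5}$$

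(i) Suppose $g^{\mathrm P}=g^{\mathrm Q}$. The first formula gives a common $f$, hence a common $w$, which is positive and finite $(\mathrm P+\mathrm Q)$-a.e. By the second formula and (A), the transforms $y\mapsto\int e^{\langle x,y\rangle/\epsilon}w\,d\mathrm P$ and $y\mapsto\int e^{\langle x,y\rangle/\epsilon}w\,d\mathrm Q$ are finite and equal on a dense subset of $\mathcal D$. Being convex, they are finite, continuous and equal on all of $\mathcal D$. A measure is determined by its Laplace transform on any nonempty open set where that transform is finite. So $w\mathrm P=w\mathrm Q$, and $\mathrm P=\mathrm Q$.

(ii) Use (5) to define $f$ and $g$ everywhere on $B$. The measure $w\mathrm P$ is finite, because the last integral in (5) is finite for some $y$ and $\Omega$ is bounded. Normalizing $w\mathrm P$ to a probability changes $g$ by a constant. After this normalization, the integral is bounded away from $0$ on $B$, and it and each of its derivatives are bounded there, uniformly in $\mathrm P$. The constant is then bounded too, since $\int g\,d\mathcal U=0$. This gives the $\mathcal C^s$ bounds.

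Let $\mathrm P_n\to\mathrm P$ weakly. By Arzelà–Ascoli, every subsequence of $(g^{\mathrm P_n})$ has a further subsequence converging uniformly on $B$. By the first formula, the corresponding functions $f$ converge uniformly as well. Both formulas in (5) and the centering pass to the limit. By uniqueness of the potentials, the limit is $g^{\mathrm P}$. ∎

The next statement is known, see [5] for the Gaussian kernel, [11] in finite dimension and [21] in general. The proof below again avoids Bernstein's theorem.

**Lemma B.2.** *If $\varphi$ is completely monotone and not constant, then $\kappa(x,y)=\varphi(\|x-y\|^2)$ is universal on every compact subset $X$ of a real Hilbert space $H$.*

**Proof.** By the Hahn–Banach and Riesz theorems, it suffices to show that a finite signed measure $\mu$ on $X$ is zero if it annihilates $\kappa(x,\cdot)$ for every $x\in X$. Such a measure satisfies $\iint\kappa\,d\mu\,d\mu=0$.

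By Lemma 3.3, $\kappa$ is positive definite on $H\oplus\mathbb R$. The Cauchy–Schwarz inequality, applied to finitely supported approximations of $\mu$, gives
$$\Big(\int\kappa(v,y)\,d\mu(y)\Big)^2\le\varphi(0)\iint\kappa\,d\mu\,d\mu=0,\qquad v\in H\oplus\mathbb R.$$
Place the origin at an arbitrary point of $X$ and take $v=(-z/2,\sqrt{\sigma-\|z\|^2/4})$. Then
$$\int\varphi\big(\sigma+\|y\|^2+\langle z,y\rangle\big)\,d\mu(y)=0\qquad\text{whenever }\sigma>\|z\|^2/4.$$
Differentiate at $z=0$ in directions $z_1,\dots,z_k$, where $k\ge0$, and put $p(y)=\prod_i\langle z_i,y\rangle$. The result says that the $k$-th derivative of
$$\sigma\mapsto\int p(y)\,\varphi(\sigma+\|y\|^2)\,d\mu(y)$$
vanishes on $(0,\infty)$. This function is therefore a polynomial. It is bounded because $0\le\varphi\le\varphi(0)$, so it is constant on $[0,\infty)$.

By Stone–Weierstrass, the functions $p$ span a dense subspace of $C(X)$. Hence $[\varphi(\|y\|^2)-\varphi(\sigma+\|y\|^2)]\,d\mu(y)$ is the zero measure. Choosing $\sigma$ with $\varphi(\sigma)\ne\varphi(0)$ shows that $\mu$ vanishes near the origin. The origin was an arbitrary point of the compact set $X$, so $\mu=0$. ∎

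**Proof of Proposition 3.4.** Distinct $\mathrm P_1,\dots,\mathrm P_n$ have distinct potentials by Lemma B.1(i). Lemma B.2, applied to this finite set of potentials, shows that the positive semidefinite matrix $[K(\mathrm P_i,\mathrm P_j)]$ has full rank. This is strict positive definiteness.

If $\Omega$ is compact, so is $\mathcal P(\Omega)$. By Lemma B.1, $\mathrm P\mapsto g^{\mathrm P}$ is then a homeomorphism onto a compact subset of $L^2(\mathcal U)$. Apply Lemma B.2 to that subset. ∎

**Proof of Proposition 4.1.** The canonical pseudometric $d_Z$ of the GP satisfies
$$d_Z(\mathrm P,\mathrm Q)^2=2F(0)-2K(\mathrm P,\mathrm Q)\le2A\,\|g^{\mathrm P}-g^{\mathrm Q}\|_{L^2(\mathcal U)}^a.\tag{6}$$
A bounded subset of $\mathcal C^s(B)$ can be covered by at most $\exp(C\delta^{-d/s})$ balls of radius $\delta$ for the supremum norm [19, Theorem 2.7.1]. By Lemma B.1(ii) and (6), the covering numbers of $(\mathcal P(\Omega),d_Z)$ therefore satisfy $\log\mathcal N(t)\le C't^{-2d/(as)}$.

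For $s>d/a$ this gives $\int_0^1\sqrt{\log\mathcal N(t)}\,dt<\infty$. By Dudley's theorem [7], a centered GP satisfying this condition has a version with $d_Z$-continuous paths. Weak convergence implies $d_Z$-convergence, again by Lemma B.1(ii) and (6). ∎
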